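# Constrained Reinforcement Learning via Strict Dissipation: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In constrained reinforcement learning (C-RL), primal-dual iterates can oscillate, so that only their average approaches an optimal solution. Zheng, You and Mallada proposed a dissipative stochastic gradient descent-ascent algorithm whose iterates themselves converge almost surely. The existing argument combines an invariance principle for a discontinuous flow with the ODE method of stochastic approximation. We give a direct proof that needs neither. Adding one squared distance to the usual quadratic energy makes it a strict Lyapunov function, and convergence follows by summing a one-step inequality. The same inequality proves convergence of the continuous-time flow. The solution need not be unique.

## I. Introduction

Constrained reinforcement learning (C-RL) asks for a policy that collects as much reward as possible while keeping several other rewards above given thresholds. In terms of occupancy measures this is a linear program [2]. Its Lagrangian is bilinear, and plain gradient descent-ascent can circle a saddle point forever. Sample-based primal-dual methods therefore often return an average of their iterates [3], [4]. Zheng, You and Mallada [1] removed the averaging step by coupling each variable to an auxiliary copy. Their main theorem [1, Thm. 6] states that the resulting stochastic gradient descent-ascent (SGDA) iterates converge almost surely to an optimal solution.

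Two kinds of analysis are available for this coupling. The first, which is closest to this paper, works in continuous time. You and Mallada [5] introduced the flow, You, Liu and Mallada [6] treat it on polyhedra, and Gadjov and Pavel [7] study related dynamics for games. The energy used in [5], [6] does not decrease strictly. The projected case then requires well-posedness of a discontinuous differential equation, an invariance principle for such equations, and an identification of the invariant set. To reach the stochastic iterates, [1] further invokes the Kushner–Clark theorem [8].

The second kind works in discrete time with exact gradients. It gives linear rates for unconstrained bilinear or strongly convex-concave problems [9], and complexity bounds for the related smoothed descent-ascent methods [10], [11]. Recent stochastic last-iterate bounds [12], [13] concern other algorithms, based on a small regularizer or a Halpern anchor.

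Our proof rests on one observation. When the auxiliary copy $z$ is frozen, the primal-dual variable $u$ contracts toward the proximal point $Jz$. That target moves no faster than $z$, and the usual energy already controls the speed of $z$. As a result, for every saddle point $p$,

$$\|u-p\|^2+\|z-p\|^2+\|u-Jz\|^2$$

is a strict Lyapunov function. Beyond elementary convexity, we use only the Brouwer and Banach fixed point theorems, linear programming duality, and the almost sure convergence of $L^2$-bounded martingales.

Several ingredients are borrowed. The map $J$ and its properties are classical [14], [15]. Proximal subproblems enter the potentials of smoothed descent-ascent [10], and adding a tracking error to a Lyapunov function is standard for coupled stochastic approximation [16]. The summation is a pathwise form of the Robbins–Siegmund argument [17], and recentering the energy at a cluster point also appears in [5]. Our contribution is to combine these into the function above and its one-step inequality (Lemma 2).

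*Notation:* The norm $\|\cdot\|$ is Euclidean. For a nonempty closed convex set $\mathcal K$, the nearest-point map $\Psi_{\mathcal K}$ is nonexpansive and satisfies $\langle y-\Psi_{\mathcal K}[y],u-\Psi_{\mathcal K}[y]\rangle\le0$ for $u\in\mathcal K$. For $u\in\mathcal K$ we write $\Pi_{\mathcal K}[u,f]=\lim_{\delta\downarrow0}(\Psi_{\mathcal K}[u+\delta f]-u)/\delta$.

## II. Problem Formulation

We use the model of [1]. The state set $\mathcal S$ and action set $\mathcal A$ are finite, $P$ is the transition kernel, $q$ is the initial distribution, and $\gamma\in[0,1)$ is the discount factor. The reward $r$ takes values in $[0,1]$. The constraint rewards $g^1,\dots,g^I$ take values in $[-1,1]$ and have thresholds $h\in\mathbb R^I$. Let $g$ be the matrix with columns $g^i$, and set

$$(Bv)(s,a)=v(s)-\gamma\sum_{s'}P(s'|s,a)v(s').$$

In occupancy measure space, the C-RL problem is

$$\max_{\lambda\ge0}\ \langle r,\lambda\rangle\quad\text{s.t.}\quad g^T\lambda\ge h,\quad B^T\lambda=(1-\gamma)q. \tag{1}$$

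Summing the equality constraints shows that every feasible $\lambda$ lies in the probability simplex $\Delta$. A maximizer yields an optimal policy through $\pi(a|s)\propto\lambda(s,a)$ [2]. The Lagrangian is

$$L(v,\mu,\lambda)=\langle r,\lambda\rangle+\langle\mu,g^T\lambda-h\rangle+\langle v,(1-\gamma)q-B^T\lambda\rangle. \tag{2}$$

An *optimal solution* is a saddle point of $L$, minimizing over $v\in\mathbb R^{\mathcal S}$ and $\mu\ge0$ and maximizing over $\lambda\in\Delta$. It consists of a maximizer of (1) together with Lagrange multipliers.

## III. Key Insight from the Proximal Point

Let $L(x,y)$ be any continuously differentiable convex-concave function, considered on a product $\mathcal K$ of two nonempty closed convex sets. Write $u=(x,y)$ and $F=(\nabla_xL,-\nabla_yL)$. The gradient inequalities give $\langle F(u),u-u'\rangle\ge L(x,y')-L(x',y)$. Exchanging $u$ and $u'$ and adding shows that $F$ is monotone:

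$$\langle F(u)-F(u'),u-u'\rangle\ge0.$$

By first-order optimality, the set of saddle points on $\mathcal K$ is

$$\mathcal Z=\{p\in\mathcal K:\ \langle F(p),u-p\rangle\ge0\ \text{ for all }u\in\mathcal K\}.$$

Fix any $\rho>0$ and put $G(u,z)=\rho F(u)+u-z$. The dissipative saddle flow of [1], [5], which descends in $x$ and ascends in $y$, is

$$\dot u=\Pi_{\mathcal K}[u,-G(u,z)/\rho],\qquad \dot z=\Pi_{\mathcal K}[z,(u-z)/\rho]. \tag{3}$$

To see the difficulty, take $L=xy$ on $\mathbb R^2$ with $\rho=1$. The energy $\|u\|^2+\|z\|^2$ has derivative $-2\|u-z\|^2$. This vanishes on the whole plane $u=z$, although the origin is the only equilibrium. With $z$ frozen, however, $u$ would converge to $Jz=(\mathrm{Id}+F)^{-1}z$. On that plane $\|u-Jz\|^2=\|z\|^2/2$, so the distance to $Jz$ detects what $\|u-z\|$ misses.

The following lemma recalls the standard properties of $J$ in general.

**Lemma 1** (Proximal point). *For each $z\in\mathcal K$ there is exactly one point $Jz\in\mathcal K$ such that*

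$$\langle G(Jz,z),u-Jz\rangle\ge0\quad\text{for all }u\in\mathcal K. \tag{4}$$

*The map $J$ is nonexpansive, its set of fixed points is $\mathcal Z$, and*

$$\langle G(u,z),u-Jz\rangle\ge\|u-Jz\|^2\quad\text{for all }u,z\in\mathcal K. \tag{5}$$

*Proof.* Any solution of (4) satisfies (5), because monotonicity gives $\langle G(u,z)-G(Jz,z),u-Jz\rangle\ge\|u-Jz\|^2$.

If $\mathcal K$ is compact, Brouwer's theorem gives a fixed point of $w\mapsto\Psi_{\mathcal K}[z-\rho F(w)]$, and this point solves (4). Otherwise, solve (4) on the intersection of $\mathcal K$ with a closed ball about $z$ of radius greater than $\rho\|F(z)\|$. By (5) with $u=z$, the solution is interior to the ball, so (4) extends to $\mathcal K$ by convexity.

Using (5) with $u=Jz'$, and then (4) for $z'$, we get

$$\|Jz'-Jz\|^2\le\langle G(Jz',z')+z'-z,\ Jz'-Jz\rangle\le\langle z'-z,\ Jz'-Jz\rangle.$$

This proves uniqueness and nonexpansiveness. Finally, (4) with $Jz=z$ is the definition of $z\in\mathcal Z$. ∎

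For $p\in\mathcal Z$ and $u,z\in\mathcal K$, define the energy and the dissipation

$$W_p(u,z)=\|u-p\|^2+\|z-p\|^2+\|u-Jz\|^2,$$

$$D(u,z)=\|u-z\|^2+\|u-Jz\|^2.$$

Both are locally Lipschitz, and Lemma 1 gives

$$D(u,z)=0\iff u=z\in\mathcal Z,\qquad\text{and}\qquad W_p(p,p)=0. \tag{6}$$

**Lemma 2** (Strict dissipation). *Let $u,z\in\mathcal K$ and $\beta>0$, and let $H=G(u,z)+\varepsilon$ for an arbitrary vector $\varepsilon$. Set*

$$u^+=\Psi_{\mathcal K}[u-\beta H],\qquad z^+=\Psi_{\mathcal K}[z+\beta(u-z)].$$

*Then, for every $p\in\mathcal Z$,*

$$W_p(u^+,z^+)\le W_p(u,z)-\beta D(u,z)+e(p), \tag{7}$$

*where*

$$e(p)=-2\beta\langle\varepsilon,\,2u-Jz-p\rangle+3\beta^2\big(\|H\|^2+\|u-z\|^2\big).$$

*Proof.* Since $\langle F(u),u-p\rangle\ge\langle F(p),u-p\rangle\ge0$, we have

$$\langle G(u,z),u-p\rangle-\langle u-z,z-p\rangle\ge\|u-z\|^2.$$

Dropping the projections and expanding the squares therefore gives

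$$\begin{aligned}\|u^+-p\|^2+\|z^+-p\|^2\le{}&\|u-p\|^2+\|z-p\|^2-2\beta\|u-z\|^2\\&-2\beta\langle\varepsilon,u-p\rangle+\beta^2\big(\|H\|^2+\|u-z\|^2\big).\end{aligned} \tag{8}$$

The same expansion about $Jz$, together with (5), gives

$$\|u^+-Jz\|^2\le(1-2\beta)\|u-Jz\|^2-2\beta\langle\varepsilon,u-Jz\rangle+\beta^2\|H\|^2. \tag{9}$$

It remains to move the target. We have $\|Jz^+-Jz\|\le\beta\|u-z\|$ and $\|u^+-Jz\|\le\|u-Jz\|+\beta\|H\|$. Using $2ab\le a^2+b^2$,

$$\begin{aligned}\|u^+-Jz^+\|^2-\|u^+-Jz\|^2&\le2\beta\|u-z\|\big(\|u-Jz\|+\beta\|H\|\big)+\beta^2\|u-z\|^2\\&\le\beta D(u,z)+\beta^2\big(\|H\|^2+2\|u-z\|^2\big).\end{aligned} \tag{10}$$

Adding (8), (9) and (10) yields (7). ∎

As a first consequence we recover the continuous-time result [1, Thm. 1], which the stochastic proof will not need. A solution of (3) is a locally absolutely continuous curve $[0,\infty)\to\mathcal K\times\mathcal K$ that satisfies (3) almost everywhere.

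**Theorem 3.** *If $\mathcal Z\ne\emptyset$, every solution of (3) converges to $(\bar p,\bar p)$ for some $\bar p\in\mathcal Z$.*

*Proof.* For almost every $t$, the definition of $\Pi_{\mathcal K}$ shows that the state at time $t+\delta$ is $(u^+,z^+)+o(\delta)$, where $\beta=\delta/\rho$ and $\varepsilon=0$. Since $W_p$ is locally Lipschitz, (7) gives $\rho\dot W_p\le-D$ almost everywhere, for each $p\in\mathcal Z$. Hence the solution is bounded and $\int_0^\infty D\,dt<\infty$. It therefore has a cluster point at which $D=0$. By (6), this point is $(\bar p,\bar p)$ with $\bar p\in\mathcal Z$, and the nonincreasing function $W_{\bar p}$ tends to zero. ∎

We now return to C-RL.

**Assumption 1** (Slater's condition). *Some feasible point $\tilde\lambda$ of (1) satisfies $g^T\tilde\lambda\ge h+\psi\mathbf 1$, where $\psi>0$.*

As in [1], take $x=(v,\mu)$, $y=\lambda$ and $\mathcal K=\mathcal V\times\mathcal U\times\Delta$, where

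$$\mathcal V=\Big\{v:\|v\|_\infty\le\frac{1+2/\psi}{1-\gamma}\Big\},\qquad\mathcal U=\Big\{\mu\ge0:\|\mu\|_1\le\frac2\psi\Big\}.$$

Truncating the multipliers in this way creates no spurious saddle points.

**Lemma 4.** *Under Assumption 1, the Lagrangian (2) has a saddle point on $\mathcal K$, and every such saddle point is an optimal solution.*

*Proof.* This follows from linear programming duality; see Appendix A. ∎

## IV. Almost Sure Convergence for C-RL

We first consider a general convex-concave $L$. Given estimates $F^n$ of $F(u^n)$ and initial points $u^0,z^0\in\mathcal K$, the dissipative SGDA iteration is

$$\begin{aligned}u^{n+1}&=\Psi_{\mathcal K}\Big[u^n-\alpha_n\Big(F^n+\frac{u^n-z^n}{\rho}\Big)\Big],\\ z^{n+1}&=\Psi_{\mathcal K}\Big[z^n+\alpha_n\frac{u^n-z^n}{\rho}\Big].\end{aligned} \tag{11}$$

Let $\mathcal F_n$ denote the history before $F^n$ is drawn.

**Assumption 2** (Steps and noise).

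1. $\alpha_n>0$, $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.
2. $\mathbf E[F^n|\mathcal F_n]=F(u^n)$ and $\sup_n\mathbf E\|F^n\|^2<\infty$.

**Theorem 5.** *Let $\mathcal K$ be compact, let $\mathcal Z\neq\emptyset$, and let Assumption 2 hold. Almost surely, $u^n$ and $z^n$ converge to a common point of $\mathcal Z$.*

*Proof.* Step $n$ of (11) is the step of Lemma 2 with

$$\beta_n=\alpha_n/\rho,\qquad\varepsilon^n=\rho\big(F^n-F(u^n)\big),\qquad H^n=G(u^n,z^n)+\varepsilon^n.$$

Call its error term $e_n(p)$. The three series

$$\sum_n\beta_n\varepsilon^n,\qquad\sum_n\beta_n\langle\varepsilon^n,2u^n-Jz^n\rangle,\qquad\sum_n\beta_n^2\big(\|H^n\|^2+\|u^n-z^n\|^2\big)$$

converge almost surely. Indeed, $\mathcal K$ is bounded and $\sum_n\beta_n^2<\infty$, so the partial sums of the first two are $L^2$-bounded martingales, and the third has finite expectation. Fix an outcome for which all three converge. None of them involves $p$, so $\sum_ne_n(p)$ converges for all $p\in\mathcal Z$ simultaneously.

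The sequence $W_p(u^n,z^n)+\sum_{k\ge n}e_k(p)$ is bounded below. By (7), it drops by at least $\beta_nD(u^n,z^n)$ at step $n$. Hence

$$\lim_nW_p(u^n,z^n)\ \text{ exists for every }p\in\mathcal Z,\qquad\sum_n\beta_nD(u^n,z^n)<\infty.$$

Since $\sum_n\beta_n=\infty$, the dissipation tends to zero along a subsequence. By compactness and (6), a further subsequence of $(u^n,z^n)$ converges to $(\bar p,\bar p)$ with $\bar p\in\mathcal Z$. The limit of $W_{\bar p}(u^n,z^n)$ is therefore zero, so $u^n\to\bar p$ and $z^n\to\bar p$. ∎

For C-RL, the estimates come from a generative model [1], [3], [4]. Fix a distribution $\xi$ on $\mathcal S\times\mathcal A$. At each step, draw fresh samples $s_0\sim q$, $(s,a)\sim\xi$ and $s'\sim P(\cdot|s,a)$, and form

$$L^\xi(v,\mu,\lambda)=(1-\gamma)v(s_0)-\langle\mu,h\rangle+\frac{\lambda(s,a)}{\xi(s,a)}\Big[(r+g\mu)(s,a)-v(s)+\gamma v(s')\Big].$$

With $u^n=(v^n,\mu^n,\lambda^n)$ and $z^n=(\hat v^n,\hat\mu^n,\hat\lambda^n)$, set

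$$F^n=\big(\nabla_vL^\xi,\ \nabla_\mu L^\xi,\ -\nabla_\lambda L^\xi\big)(u^n). \tag{12}$$

Then (11)–(12) is the algorithm of [1]. The printed $\hat\lambda$ update there omits the step size. We restore it, as the stochastic approximation form used in [1] requires. The unbiasedness of $L^\xi$ asserted in [1] is ensured by giving $\xi$ full support.

**Theorem 6** (Main theorem of [1]). *Let Assumptions 1 and 2.1 hold, and let $\xi$ have full support. For every $\rho>0$ and every initialization, the sequence $(v^n,\mu^n,\lambda^n)$ generated by (11)–(12) converges almost surely to an optimal solution of the C-RL problem.*

*Proof.* After one step the iterates lie in the compact set $\mathcal K$. There are finitely many possible samples, so the $F^n$ are uniformly bounded. Averaging over $(s,a)$ cancels the weights $1/\xi(s,a)$, which gives $\mathbf EL^\xi=L$ and hence $\mathbf E[F^n|\mathcal F_n]=F(u^n)$. Apply Theorem 5 and Lemma 4. ∎

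In particular, the policies $\pi^n(a|s)\propto\lambda^n(s,a)$ converge to an optimal policy at every state to which the limiting occupancy measure gives positive mass.

The statement in [1] also assumes the Kushner–Clark noise condition, which the proof above does not use. Appendix B shows that under that condition Theorem 6 holds for every $\xi$, so the support hypothesis loses no case of the original statement.

## V. Example

A small instance shows why it matters that Theorem 5 allows many saddle points. Take one state and two actions, with $r=(1,0)$, $g^1=(-1,1)$, $h=0$ and $\psi=1$. On $\Delta$ the Lagrangian is $\lambda_1+\mu(\lambda_2-\lambda_1)$, so

$$\mathcal Z=\mathcal V\times\{\tfrac12\}\times\{(\tfrac12,\tfrac12)\}.$$

The optimal policy is unique, but the saddle points form a segment.

Saddle points fail to be isolated in every instance. Adding a constant to $v$ does not change (2) when $\lambda\in\Delta$, and Appendix A gives a saddle point with $v$ interior to $\mathcal V$. The convex set $\mathcal Z$ thus contains a segment, and no single equilibrium of (3) is asymptotically stable. The form of the Kushner–Clark theorem quoted in [1, Thm. 5] assumes such an equilibrium, so that route needs an additional argument. The proof of Theorem 5 covers this situation as written.

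## VI. Conclusion

The squared distance from the iterate to the proximal point of its auxiliary copy completes the quadratic energy to a strict Lyapunov function. A single inequality then proves convergence of both the dissipative saddle flow and its stochastic discretization. Applied to the occupancy measure program, it gives the almost sure convergence theorem of [1] without passing through a differential equation.

## Appendix

### A. Proof of Lemma 4

The multiplier bounds below are the usual consequence of Slater's condition; compare [4, Lem. 1]. Let $\lambda^*$ solve (1), with value $R^*\le1$. Linear programming duality gives $\mu^*\ge0$ and $v'$ with

$$Bv'\ge r+g\mu^*,\qquad(1-\gamma)\langle q,v'\rangle-\langle\mu^*,h\rangle=R^*.$$

The inequality says that $v'\ge\mathcal Tv'$, where

$$(\mathcal Tv)(s)=\max_a\Big[(r+g\mu^*)(s,a)+\gamma\sum_{s'}P(s'|s,a)v(s')\Big].$$

This operator preserves order and is a $\gamma$-contraction in $\|\cdot\|_\infty$. Its fixed point $v^*=\lim_k\mathcal T^kv'$ therefore satisfies $v^*\le v'$ and $Bv^*\ge r+g\mu^*$. Together with the feasibility of $\lambda^*$, this gives

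$$L(v^*,\mu^*,\lambda)\le R^*\le L(v,\mu,\lambda^*)\quad\text{for all }\lambda\in\Delta,\ \mu\ge0,\ v. \tag{13}$$

Taking $\lambda=\tilde\lambda$ yields $\|\mu^*\|_1\le1/\psi$. The equation $v^*=\mathcal Tv^*$ then yields $\|v^*\|_\infty\le(1+1/\psi)/(1-\gamma)$. So $(v^*,\mu^*,\lambda^*)\in\mathcal Z$, and both norm bounds defining $\mathcal V\times\mathcal U$ are strict at $(v^*,\mu^*)$.

Now let $(\bar v,\bar\mu,\bar\lambda)\in\mathcal Z$. By (13) and the saddle inequalities,

$$R^*\le L(\bar v,\bar\mu,\lambda^*)\le L(\bar v,\bar\mu,\bar\lambda)\le L(v^*,\mu^*,\bar\lambda)\le R^*.$$

Thus $(v^*,\mu^*)$, like $(\bar v,\bar\mu)$, minimizes the affine function $L(\cdot,\cdot,\bar\lambda)$ on $\mathcal V\times\mathcal U$, with value $R^*$. The norm bounds are strict at $(v^*,\mu^*)$, so $R^*$ is also the minimum over all $v$ and all $\mu\ge0$. By (2), this minimum is finite only if $\bar\lambda$ is feasible, and it then equals $\langle r,\bar\lambda\rangle$. Hence $(\bar v,\bar\mu,\bar\lambda)$ is an optimal solution. ∎

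### B. The Kushner–Clark noise condition

This appendix only serves to match the hypotheses of [1] when $\xi$ lacks full support. For $T>0$, let $m_j$ be the largest $n$ with $\sum_{k<n}\alpha_k\le jT$. Item 1.4 of [1, Assumption 2] says that, for some $T$, almost surely

$$\max_{m_j\le n\le m_{j+1}}\Big\|\sum_{k=m_j}^{n-1}\alpha_k\varepsilon^k\Big\|\longrightarrow0\qquad(j\to\infty). \tag{14}$$

**Proposition 7.** *Theorem 6 remains true if full support is replaced by (14).*

*Proof.* For any $\xi$, the estimates (12) are bounded and unbiased for the saddle field of $\mathbf EL^\xi$. This function is affine in $(v,\mu)$ and in $\lambda$. It has a saddle point on $\mathcal K$, by Brouwer's theorem applied to its proximal map. Theorem 5 therefore shows that $u^n$ converges almost surely. It remains to show that its distance to the saddle set $\mathcal Z$ of $L$ tends to zero.

Fix an outcome satisfying (14). The vectors $2u^k-Jz^k-p$ are bounded and have increments $O(\alpha_k)$, uniformly in $p\in\mathcal Z$. The step sizes in block $[m_j,m_{j+1})$ sum to $T+o(1)$. Summation by parts thus bounds the sum of $e_k(p)$ over any subinterval of block $j$ by some $\delta_j\to0$, uniformly in $p$. Put $w_n=\min_{p\in\mathcal Z}W_p(u^n,z^n)$. By (7),

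$$w_n\le w_m-\sum_{k=m}^{n-1}\beta_kD(u^k,z^k)+\delta_j\qquad(m_j\le m\le n\le m_{j+1}). \tag{15}$$

Given $\eta>0$, compactness and (6) give $c>0$ such that $D\ge c$ wherever $\min_pW_p\ge\eta$. Distinguishing whether or not $w_k<\eta$ somewhere in block $j$, we obtain, for large $j$,

$$w_{m_{j+1}}\le\max\{2\eta,\ w_{m_j}-cT/(2\rho)\}.$$

So eventually $w_{m_j}\le2\eta$, and (15) gives $\limsup_nw_n\le2\eta$. Hence $w_n\to0$. ∎

The argument for $w_n\to0$ is pathwise. Under (14), the iterates therefore approach the set of optimal solutions even when the samples are arbitrarily dependent.
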